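\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\at}{\tilde a}
\newcommand{\ah}{\hat a}
\newcommand{\qt}{\tilde q}
\newcommand{\Yb}{\bar Y}
\newcommand{\LT}{\mathcal T}
\newcommand{\T}{^{\top}}

\title{Latency Can Remove the High-Gain Stall\\ in Cooperative Adaptive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the centralized update law of cloud-based adaptive control is really the ideal that a network of robots should approximate. We consider revolute manipulators that follow smooth, collectively persistently exciting trajectories and learn a common load through the laws of Wensing and Slotine. We raise the adaptation gain $\gamma$ at fixed consensus gains and measure the worst-case learning time of the nonlinear closed loop. When the stacked regressor has uniformly constant rank below the number of parameters, the centralized law stalls: its learning time grows in proportion to $\gamma$. Constant communication delays can remove this stall. One sufficiently short nonzero round trip bounds the learning time independently of $\gamma$. A pattern of delays does so for every collectively exciting team if and only if two of its loop delays have an irrational ratio. For individual regressors of uniformly constant rank, a geometric condition called Persistent Disagreement decides between bounded and linear growth, and no other growth occurs. Finally, when the stacked regressor has full column rank and each robot's regressor has full row rank, uniformly in time, a delay-free network can be tuned to learn arbitrarily fast. The centralized law cannot.
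\end{abstract}

\section{Introduction}

Robots that handle copies of one object can pool what they learn about it. Wensing and Slotine \cite{WS} showed that their parameter estimates converge when their motions are rich collectively, even if no single motion is. They began with one estimate shared instantly by the team, and then showed that convergence survives decentralized updates and communication delays. In that account, the network is an imperfect copy of a central server.

This paper compares the two by their speed of learning, and finds that the ranking can be reversed. The difference appears when the adaptation gain is raised to tighten tracking. A direct adaptive controller learns only from tracking errors. At high gain, it keeps its estimate on the moving set of parameters that give the correct torque at the present instant. The errors then almost vanish while the estimate is still wrong. A delayed link brings back an estimate that was fitted to an earlier instant, and the conflict between the two estimates keeps the learning going.

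We make this precise for smooth, collectively exciting trajectories, fixed bidirectional graphs and constant delays. The main result, Theorem~\ref{thm:delay}, gives an exponential rate independent of the adaptation gains whenever the network has a sufficiently short nonzero loop delay, or two incommensurable ones. The consensus gains are held fixed, and no rank assumption or change to the law of \cite{WS} is needed. Theorem~\ref{thm:sharp} shows that incommensurability is necessary if every team is to be covered. Under uniform rank assumptions, Theorems~\ref{thm:central}--\ref{thm:fast} show that the rank-deficient centralized law stalls, characterize the networks that stall, and determine when a delay-free network can learn arbitrarily fast.

Convergence at a fixed gain is well understood, for one manipulator \cite{SL,LKT} and for cooperative estimators \cite{CWHS,JPC}. The loss of speed at high gain is also known for gradient estimators. Chitour, Mason and Prandi \cite{CMP} proved that the worst rate over persistently exciting signals is of order $1/\gamma$. Established remedies extend the regressor and use prediction errors \cite{Kr,DREM}, and recent composite controllers for manipulators also relax the excitation requirement \cite{CP}. The laws studied here use tracking errors only and transmit only estimates.

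Several earlier works contain related mechanisms. Yucelen and Haddad \cite{YH} couple an estimate to a low-pass filtered copy to suppress high-gain oscillations. Feedback of the difference between a signal and its past is due to Pyragas \cite{Py}. Yuan and Zhou \cite{YZ} use such a difference to follow drifting parameters, under a small-gain condition that depends on the adaptation gain. Delay can accelerate linear consensus \cite{MK}, and local step sizes can accelerate optimization \cite{CWW}. To our knowledge, neither a gain-independent rate for the direct networked law nor a criterion for one has been given before. Our proofs borrow Kato's adiabatic transport \cite{Ka}, and the multiplier and equipartition arguments used for damped waves \cite{Ko}.

Section~\ref{sec:prelim} defines the learning time and collects the basic estimates. Section~\ref{sec:central} treats the centralized law, Section~\ref{sec:network} general networks, and Section~\ref{sec:delay} the effect of delay. Section~\ref{sec:composite} adds composite adaptation, and Section~\ref{sec:example} computes the rates in an example.

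\section{Preliminaries}\label{sec:prelim}

\subsection{Networked Direct Adaptive Control: Setup}

Consider $n$ manipulators with revolute joints and a common vector $a\in\mathbb R^p$ of unknown load parameters. Each desired trajectory $q_{i,d}$ is defined on $\mathbb R$ and has bounded continuous derivatives of orders one to four. Let $\qt_i=q_i-q_{i,d}$ and $s_i=\dot\qt_i+\Lambda_i\qt_i$, with $-\Lambda_i$ Hurwitz. With $\at_i=\ah_i-a$, the controller of \cite{SL} gives
\begin{equation}
H_i\dot s_i+(C_i+K_{D_i})s_i=Y_i\at_i .\label{eq:s}
\end{equation}
The mass matrix $H_i$ is bounded and uniformly positive definite, $\dot H_i-2C_i$ is skew symmetric, and $K_{D_i}$ is symmetric positive definite. The matrices $H_i$, $C_i$ and the regressor $Y_i$ are smooth functions of $\qt_i$, $s_i$, $q_{i,d}$, $\dot q_{i,d}$ and $\ddot q_{i,d}$, periodic in the angles. A bar denotes their values at $\qt_i=s_i=0$. Thus $\Yb_i(t)$ and its first two derivatives are bounded.

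The robots communicate over a fixed connected bidirectional graph with neighbor sets $\mathcal N_i$. Self-loops are allowed. The link from $j$ to $i$ has a constant delay $T_{ji}\in[0,\bar T]$. The update law is
\begin{equation}
\dot\ah_i=-P_i\big[\gamma_iY_i\T s_i-u_i\big],\qquad
u_i=\sum_{j\in\mathcal N_i}K_{ij}d_{ij},\qquad
d_{ij}=\ah_j(t-T_{ji})-\ah_i(t),\label{eq:a}
\end{equation}
with continuous initial histories. Here $P_i$ and $K_{ij}=K_{ji}$ are symmetric positive definite, and $\gamma_i\ge1$. This is the delayed law of \cite{WS} with gains $\gamma_iP_i$ and $K_{ij}/\gamma_i$. The scaling lets the adaptation gain grow while the rates $P_iK_{ij}$ at which estimates are mixed stay fixed. When all $\gamma_i$ agree we write $\gamma$.

Throughout, the desired regressors are assumed to be \emph{collectively persistently exciting} \cite{WS}: for some $L,\alpha>0$,
\begin{equation}
\frac1L\sum_i\int_t^{t+L}\Yb_i\T\Yb_i\,d\sigma\ge\alpha I\quad\text{for all }t.\label{eq:pe}
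\end{equation}
We also fix $\ell>0$ with $\ell^2\ge\sum_i\sup_t|\dot\Yb_i(t)|^2$.

\subsection{Learning Time}

Write $|x|_K^2=x\T Kx$. Following \cite{WS,WaS}, consider
\[
V=\frac12\sum_i\Big[\gamma_i|s_i|_{H_i}^2+|\at_i|_{P_i^{-1}}^2+\sum_{j\in\mathcal N_i}\int_{t-T_{ji}}^t|\at_j|_{K_{ij}}^2\,d\sigma\Big].
\]
Skew symmetry of $\dot H_i-2C_i$ and the symmetry $K_{ij}=K_{ji}$ give
\begin{equation}
\dot V=-\sum_i\gamma_i|s_i|_{K_{D_i}}^2-\frac12\sum_i\sum_{j\in\mathcal N_i}|d_{ij}|_{K_{ij}}^2.\label{eq:dV}
\end{equation}
Fix $R>0$. A solution is \emph{admissible} if $V+\sum_i\gamma_i|\qt_i|^2\le R$ at its starting time, which is arbitrary. For robots that start with $\qt_i=s_i=0$, this only bounds the initial parameter errors, and it does not involve the $\gamma_i$.

\begin{definition}[Learning Time]
The learning time is
\[
\LT=\sup\ \frac1{V(t_0)}\int_{t_0}^\infty V(t)\,dt,
\]
taken over admissible solutions and over times $t_0$, at or after their start, with $V(t_0)>0$. A team \emph{stalls} if $\liminf_{\gamma\to\infty}\LT/\gamma>0$.
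\end{definition}

A finite learning time gives exponential convergence, by a standard argument \cite{Ko}. The function $F(t)=\int_t^\infty V$ satisfies $\dot F\le-F/\LT$, and $\LT V(t+\LT)\le F(t)$ because $V$ is nonincreasing. Therefore
\begin{equation}
V(t)\le V(t_0)\,e^{1-(t-t_0)/\LT}.\label{eq:exp}
\end{equation}

For lower bounds we use the \emph{linearized system}, which is \eqref{eq:s}--\eqref{eq:a} with barred coefficients. Its energy $\bar V$ also obeys \eqref{eq:dV}. Start the nonlinear system with $\qt=0$ and with $\varepsilon$ times the data of a linearized solution. As $\varepsilon\to0$, the coefficients converge uniformly to the barred ones, so $V/\varepsilon^2\to\bar V$ on bounded intervals. Hence $\LT\ge\int_{t_0}^\infty\bar V\,dt/\bar V(t_0)$ for every linearized solution.

\subsection{Convergence Analysis}

Below, $c$ denotes positive constants that may depend on the robots, trajectories, graph, fixed matrices, $R$ and $\bar T$. They never depend on the $\gamma_i$, the solution or the time interval. They depend on the individual delays only where this is stated.

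On an admissible solution, \eqref{eq:dV} bounds $\sqrt{\gamma_i}\,s_i$ in $\mathcal L_2$ and $\mathcal L_\infty$. The same follows for $\sqrt{\gamma_i}\,\qt_i$, since $-\Lambda_i$ is Hurwitz. Thus $\dot H_i$, $C_i$ and $Y_i$ are bounded by $c$, and $\Delta_i=Y_i-\Yb_i$ satisfies $|\Delta_i|\le c(|s_i|+|\qt_i|)$.

Fix a finite interval $[t_0,t_1]$ and put $\nu=\sqrt{V(t_0)}$. Integrals, suprema and $\mathcal L_2$ norms $\|\cdot\|$ refer to this interval, and a symbol without its robot index denotes the stacked vector. From \eqref{eq:a} and \eqref{eq:dV},
\begin{equation}
\begin{aligned}
\sup|\at_i|+\|d_{ij}\|&\le c\nu, &\qquad \|\dot\at_i\|&\le c\nu\sqrt{\gamma_i},\\
\sup|s_i|+\|s_i\|+\|\Delta_i\at_i\|&\le c\nu/\sqrt{\gamma_i}, & \sup|\Delta_i|&\le c/\sqrt{\gamma_i}.
\end{aligned}\label{eq:basic}
\end{equation}
Exchanging the order of integration in the delay terms of $V$ gives
\begin{equation}
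\int V\le c(\nu^2+\|\at\|^2).\label{eq:intV}
\end{equation}
To bound $\LT$, it therefore suffices to bound $\|\at\|/\nu$. The first step controls the torque error $\Yb_i\at_i$. The gain drops out because $\dot\at_i$ is large by the same factor by which $s_i$ is small.

\begin{lemma}[Torque Error]\label{lem:torque}
For every $C^1$ function $\phi$ with values in the joint space of robot $i$,
\begin{equation}
\Big|\int\phi\T\Yb_i\at_i+\int\dot\phi\T H_is_i\Big|\le\frac{c\nu}{\sqrt{\gamma_i}}\big(\sup|\phi|+\|\phi\|\big).\label{eq:test}
\end{equation}
Consequently,
\begin{equation}
\|\Yb_i\at_i\|^2\le c(\nu^2+\nu\|\at\|).\label{eq:torque}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:s}, $\Yb_i\at_i=\frac d{dt}(H_is_i)+(C_i+K_{D_i}-\dot H_i)s_i-\Delta_i\at_i$. Multiply by $\phi\T$, integrate by parts and use \eqref{eq:basic} to obtain \eqref{eq:test}. For \eqref{eq:torque}, take $\phi=\Yb_i\at_i$, for which $\|\dot\phi\|\le c(\|\at\|+\nu\sqrt{\gamma_i})$.
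\end{proof}

The second step compares estimates at different times. Cut each $\at_i$ off to zero outside $[t_0,t_1]$, and take norms of shifted functions in $\mathcal L_2(\mathbb R)$. The shifts $(S_hf)(t)=f(t-h)$ are then commuting isometries. The function $S_{T_{ji}}\at_j-\at_i$ equals $d_{ij}$ on $[t_0+T_{ji},t_1]$. The rest of its support has length at most $2\bar T$, so
\begin{equation}
\|S_{T_{ji}}\at_j-\at_i\|\le c\nu.\label{eq:link}
\end{equation}
Let $\theta_i$ be the total delay along a fixed simple path from robot $1$ to robot $i$. Applying \eqref{eq:link} along the path gives
\begin{equation}
\|\at_i-S_{\theta_i}\at_1\|\le c\nu.\label{eq:path}
\end{equation}

\begin{lemma}[Sampled Excitation]\label{lem:sample}
Let $0\le\epsilon<\sqrt\alpha/\ell$ and $B\ge1$. Suppose measurable functions $h_i:[0,L]\to\mathbb R$ satisfy $|h_i(\sigma)-\sigma|\le\epsilon$ and
\[
\|\at_i-S_{h_i(\sigma)}\at_1\|\le B\nu
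\]
for all $i$, $\sigma$, admissible solutions and intervals. Then $\LT\le cB^2$, where $c$ also depends on a positive lower bound for $\sqrt\alpha-\ell\epsilon$.
\end{lemma}

\begin{proof}
By \eqref{eq:pe} and Minkowski's inequality, for every $t$,
\[
(\sqrt\alpha-\ell\epsilon)^2|\at_1(t)|^2\le\frac1L\sum_i\int_0^L\big|\Yb_i(t+h_i(\sigma))\,\at_1(t)\big|^2d\sigma.
\]
Integrate over $t\in\mathbb R$. The integrand on the right becomes $\|\Yb_iS_{h_i(\sigma)}\at_1\|^2\le2\|\Yb_i\at_i\|^2+cB^2\nu^2$. Also $\|\at_i\|\le\|\at_1\|+B\nu$. With \eqref{eq:torque}, this gives $\|\at\|^2\le c(B^2\nu^2+\nu\|\at\|)$. Hence $\|\at\|\le cB\nu$, and \eqref{eq:intV} applies.
\end{proof}

As a first use, take $h_i(\sigma)=\sigma$. Since $\|S_h\at_1-\at_1\|\le|h|\,\|\dot\at_1\|+c\nu\sqrt{|h|}$, estimate \eqref{eq:path} allows $B=c\sqrt{\gamma_1}$. Any robot may be numbered first, so every network satisfies
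\begin{equation}
\LT\le c\min_i\gamma_i.\label{eq:upper}
\end{equation}

\section{Analysis of Synchronous Update Laws at High Gain}\label{sec:central}

This section identifies the motions that make \eqref{eq:upper} sharp. They are constructed for a general network, and then applied to the centralized law.

\subsection{Setup}

Call a regressor \emph{regular} if its rank is constant and its nonzero singular values are bounded away from zero. This is what is meant by uniformly constant rank. For regular $\Yb_i$, define
\[
Z_i=P_i\Yb_i\T(\Yb_iP_i\Yb_i\T)^+,\qquad\Pi_i=I-Z_i\Yb_i,
\]
where $^+$ is the pseudoinverse. These matrices and their first two derivatives are bounded. The matrix $\Pi_i$ is the $P_i^{-1}$-orthogonal projector onto $\ker\Yb_i$, and $\Pi_iP_i\Yb_i\T=0$.

\begin{definition}[Silent Motion]
A silent motion of robot $i$ is a $C^1$ curve $\xi:\mathbb R\to\mathbb R^p$ with $\Yb_i\xi=0$ and $\Pi_i\dot\xi=0$.
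\end{definition}

A silent motion is a parameter error that causes no torque error and moves only as much as it must to keep that property. It is the parallel transport of \cite{Ka}. Differentiating $\xi=\Pi_i\xi$ gives $\dot\xi=\dot\Pi_i\xi$. Conversely, let $\xi$ solve this equation and put $y=(I-\Pi_i)\xi$. The identity $\Pi_i\dot\Pi_i\Pi_i=0$ gives $\dot y=-\Pi_i\dot\Pi_iy$ and $\Pi_i\dot\xi=\Pi_i\dot\Pi_iy$. So exactly one silent motion passes through each vector of $\ker\Yb_i(t)$. Since $\dot\xi=Z_i\Yb_i\dot\xi=-Z_i\dot\Yb_i\xi$, it obeys
\begin{equation}
P_i^{-1}\dot\xi=-\Yb_i\T\zeta,\qquad\zeta=(\Yb_iP_i\Yb_i\T)^+\dot\Yb_i\xi.\label{eq:zeta}
\end{equation}
Thus $|\xi|_{P_i^{-1}}$ is constant, and $\dot\xi$, $\ddot\xi$, $\zeta$ and $\dot\zeta$ are bounded by $c|\xi|$. Comparison with \eqref{eq:a} shows that a tracking error of only $\zeta/\gamma$ drives such a motion.

\subsection{Analysis}

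\begin{lemma}[Slow Solutions]\label{lem:slow}
Let all gains equal $\gamma$. Let $\xi_i$ be silent motions with $\sum_i|\xi_i|_{P_i^{-1}}^2=1$, let $\eta_i$ be $C^1$ functions with $|\eta_i|+|\dot\eta_i|\le c$, and put
\[
f_i=P_i^{-1}\dot\xi_i+\Yb_i\T\eta_i-\sum_{j\in\mathcal N_i}K_{ij}\big(\xi_j(t-T_{ji})-\xi_i\big).
\]
There is a constant $\delta=1/c$ such that, if $1\le M\le\delta\gamma$ and $\int_{t_0}^{t_0+M}|f|\le\delta$ for some $t_0$, then $\LT\ge\delta M$.
\end{lemma}

\begin{proof}
Start the linearized system at $t_0$ with $s=0$ and with history $\at_i=\xi_i$. The differences $z_i=s_i-\eta_i/\gamma$ and $x_i=\at_i-\xi_i$ satisfy
\begin{align*}
\bar H_i\dot z_i+(\bar C_i+K_{D_i})z_i&=\Yb_ix_i-\gamma^{-1}\big[\bar H_i\dot\eta_i+(\bar C_i+K_{D_i})\eta_i\big],\\
P_i^{-1}\dot x_i&=-\gamma\Yb_i\T z_i+\sum_{j\in\mathcal N_i}K_{ij}\big(x_j(t-T_{ji})-x_i\big)-f_i.
\end{align*}
Let $E$ be $\bar V$ evaluated on $(z,x)$. Then $E(t_0)\le c/\gamma$, and the computation behind \eqref{eq:dV} gives
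\[
\dot E\le-\gamma\sum_i|z_i|_{K_{D_i}}^2+c|z|+|x||f|\le c/\gamma+c|f|\sqrt E.
\]
On $[t_0,t_0+M]$ it follows that $\sup E\le c\delta+c\delta\sqrt{\sup E}$, so $E\le1/8$ if $\delta$ is small. In the norm weighted by the $P_i^{-1}$, the vector $\xi$ has length $1$ and $x$ has length at most $1/2$. Hence the linearized solution has $\bar V\ge1/8$ on the whole interval, while $\bar V(t_0)\le c$. Reducing $\delta$ if necessary completes the proof.
\end{proof}

The centralized law of \cite{WS} is
\begin{equation}
\dot\ah=-\gamma P\sum_iY_i\T s_i.\label{eq:central}
\end{equation}
It is the case of \eqref{eq:s}--\eqref{eq:a} with one node and no links, in which the team is viewed as a single mechanism with regressor $\Yb_R=[\Yb_1\T,\dots,\Yb_n\T]\T$.

\begin{theorem}[Learning Time with a Common Estimate]\label{thm:central}
Consider the law \eqref{eq:central} under \eqref{eq:pe}, and let $k$ satisfy $K_{D_i}\le kH_i$ for all robots and configurations. Then $\LT\ge1/(2k)$ for every $P$ and $\gamma$. If $\Yb_R$ is regular with rank less than $p$, then $\gamma/c\le\LT\le c\gamma$.
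\end{theorem}

\begin{proof}
With no links, \eqref{eq:dV} gives $\dot V\ge-2kV$, which proves the first claim. For the second, take a normalized silent motion and $\eta=\zeta$. Then $f=0$, and Lemma~\ref{lem:slow} applies with $M=\delta\gamma$ once $\gamma\ge1/\delta$. The first claim covers smaller $\gamma$. The upper bound is \eqref{eq:upper}.
\end{proof}

The rank of $\Yb_R$ is below $p$ whenever the team has fewer than $p$ joints in total. The same holds for any number of copies of an arm with fewer than $p$ joints that run one program in step.

\section{Learning Time for Networked Update Laws}\label{sec:network}

\subsection{Persistent Disagreement}

In a network, each robot has its own silent motions. The team can follow them without losing energy only if neighbors agree about them.

\begin{definition}[Persistent Disagreement]
A team with regular regressors disagrees persistently if there are $M,\beta>0$ such that, for all $t$ and all silent motions $\xi_1,\dots,\xi_n$,
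\begin{equation}
\sum_i\sum_{j\in\mathcal N_i}\int_t^{t+M}|\xi_j(\sigma-T_{ji})-\xi_i(\sigma)|^2d\sigma\ge\beta\sum_i|\xi_i|_{P_i^{-1}}^2.\label{eq:pd}
\end{equation}
\end{definition}

To compare a true solution with silent motions, split $\at_i=b_i+w_i$, with $b_i=\Pi_i\at_i$ and $w_i=Z_i\Yb_i\at_i$. The projector removes the large term in \eqref{eq:a}, leaving
\begin{equation}
\dot b_i=\dot\Pi_ib_i+r_i,\qquad r_i=\dot\Pi_iw_i+\Pi_iP_i(u_i-\gamma_i\Delta_i\T s_i).\label{eq:b}
\end{equation}
By \eqref{eq:basic}, $\|r_i\|\le c(\|w_i\|+\nu)$.

\begin{theorem}[High-Gain Dichotomy]\label{thm:dichotomy}
Consider \eqref{eq:s}--\eqref{eq:a} under \eqref{eq:pe}, with regular regressors $\Yb_i$, given delays and a common gain $\gamma$. If the team disagrees persistently, then $\sup_{\gamma\ge1}\LT<\infty$. Otherwise $\gamma/c\le\LT\le c\gamma$ for all large $\gamma$.
\end{theorem}

\begin{proof}
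Suppose \eqref{eq:pd} holds, and let constants depend on $M$ and $\beta$. Put $M'=M+\bar T$. For $t\in[t_0,t_1-M']$, let $\xi_i$ be the silent motion with $\xi_i(t)=b_i(t)$. By \eqref{eq:b} and Gronwall's inequality,
\[
\int_t^{t+M'}|\at-\xi|^2\le c\int_t^{t+M'}\big(|r|^2+|w|^2\big).
\]
Apply \eqref{eq:pd} on $[t+\bar T,t+M']$ and replace $\xi$ by $\at$ in its left side. This gives
\[
|b(t)|^2\le c\int_t^{t+M'}\big(|d|^2+|r|^2+|w|^2\big).
\]
Integrate over $t$, and use $|b|\le c\nu$ on the remaining interval of length at most $M'$. With \eqref{eq:torque}, we obtain
\[
\|\at\|^2\le c(\nu^2+\|w\|^2)\le c(\nu^2+\nu\|\at\|).
\]
So $\|\at\|\le c\nu$, and $\LT\le c$.

Suppose instead that \eqref{eq:pd} fails for every $M$ and $\beta$. Take $M=\delta\gamma$. There are then normalized silent motions and a window of length $M$ for which the left side of \eqref{eq:pd} is as small as we wish. Choose $\eta_i=\zeta_i$ from \eqref{eq:zeta}, so that $f_i$ consists of the coupling terms alone. By the Cauchy--Schwarz inequality, the integral of $|f|$ over the window can be made smaller than $\delta$. Lemma~\ref{lem:slow} and \eqref{eq:upper} finish the proof.
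\end{proof}

\begin{remark}
Decentralization alone need not help. Let all robots have the same $P_i$ and the same regular regressor of rank below $p$, and let the delays be zero. They can share one silent motion, so the team stalls for every graph and every choice of $K_{ij}$.
\end{remark}

\subsection{Teams That Are Rich at Every Instant}

If $\Yb_R$ has full column rank, the centralized law has no nonzero silent motion. Its learning time is still at least $1/(2k)$, because only the joint damping removes energy. Consensus provides a second sink for energy, and it can be made to act on all of it.

\begin{theorem}[Arbitrarily Fast Learning with a Decentralized Update Law]\label{thm:fast}
Let $n\ge2$ and let all delays be zero. Suppose each $\Yb_i$ is regular with full row rank, and $\Yb_R$ is regular. Replace $K_{ij}$ by $\kappa K_{ij}$, with $\kappa\ge1$.
\begin{enumerate}
\item[(a)] If $\Yb_R$ has rank $p$, then $\LT\le c/\kappa$ for the gains $\gamma_i=g^i$, once $g$ exceeds a threshold depending on $\kappa$.
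\item[(b)] If $\Yb_R$ has rank less than $p$, then $\LT\ge1/c$ for all gains $\gamma_i$.
\end{enumerate}
In both cases $c$ is independent of $\kappa$.
\end{theorem}

\begin{proof}
(a) Constants in $O(\cdot)$ may depend on $\kappa$, while $c$ does not. Self-loops have no effect and are discarded. The rank assumption gives $|v|^2\le c\sum_i|\Yb_iv|^2$ at every instant. Apply this to $v=\at_1$, and use $\|\at_i-\at_1\|=O(\nu)$ and \eqref{eq:torque}. It follows that $\|\at\|=O(\nu)$. Then \eqref{eq:b} and \eqref{eq:basic} give $\|\dot b_j\|=O(\nu)$ and $\|\dot w_j\|=O(\nu\sqrt{\gamma_j})$.

For any $C^1$ function $\psi$ with $\sup|\psi|+\|\psi\|=O(\nu)$, estimate \eqref{eq:test} with $\phi=Z_i\T\psi$ reads
\begin{equation}
\int\psi\T w_i=-\int\dot\psi\T Z_iH_is_i+O(\nu^2/\sqrt g).\label{eq:psi}
\end{equation}
Let $K$ be any of the coupling matrices. Taking $\psi=Kb_j$ for any $j$, and $\psi=Kw_j$ for $j<i$, shows that $\int b_j\T Kw_i$ and $\int w_j\T Kw_i$ are $O(\nu^2/\sqrt g)$. These are the cross terms in the consensus dissipation. Hence \eqref{eq:dV} gives
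\[
\frac{2\nu^2}{\kappa}\ge\sum_i\sum_{j\in\mathcal N_i}\int\Big(|b_j-b_i|_{K_{ij}}^2+|w_i|_{K_{ij}}^2+|w_j|_{K_{ij}}^2\Big)-O(\nu^2/\sqrt g).
\]
Since $\Yb_ib_i=0$, we have $|b_1|^2\le c\sum_i|\Yb_i(b_1-b_i)|^2$. The graph is connected, so
\[
\|b\|^2+\|w\|^2\le c\nu^2/\kappa+O(\nu^2/\sqrt g).
\]
It remains to bound the tracking energy. Take $\psi=P_i^{-1}\at_i$ in \eqref{eq:psi}. Then $\|\dot\psi+\gamma_i\Yb_i\T s_i\|=O(\nu)$, and full row rank gives $\Yb_iZ_i=I$. Therefore
\[
\int|w_i|_{P_i^{-1}}^2=\gamma_i\int|s_i|_{H_i}^2+O(\nu^2/\sqrt g).
\]
Combining these estimates gives $\int V\le c\nu^2/\kappa+O(\nu^2/\sqrt g)$, which proves (a).

(b) Let $\xi(t)\in\ker\Yb_R(t)$ be a unit vector with bounded derivative, for example a silent motion of $\Yb_R$ with $P=I$. Start the linearized system from $s=0$ and $\at_i=\xi(t_0)$, and put $\mu=\sum_i\xi\T P_i^{-1}\at_i$. Since $\Yb_i\xi=0$ and $\sum_iu_i=0$, we have $\dot\mu=\sum_i\dot\xi\T P_i^{-1}\at_i$. Thus $\mu(t_0)\ge1/c$, $|\dot\mu|\le c$ and $\mu^2\le c\bar V$. So $\bar V\ge1/c$ for a time $1/c$, while $\bar V(t_0)\le c$.
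\end{proof}

\section{Learning Time With Time Delays}\label{sec:delay}

This section shows that delays can remove the stall even for identical robots. The upper bounds need no regularity, so the arms may stop or pass through singular configurations.

\subsection{Analysis}

A \emph{loop delay} is the total delay along a closed walk in the graph. An example is the round trip $T_{ij}+T_{ji}$ of one link. Let $G$ be the additive subgroup of $\mathbb R$ generated by the loop delays.

For a closed walk at robot $i$ with delay $\tau$, repeated use of \eqref{eq:link} bounds $\|S_\tau\at_i-\at_i\|$ by a multiple of $\nu$. Shifts are commuting isometries, so \eqref{eq:path} transfers this bound to robot $1$. The function $h\mapsto\|S_h\at_1-\at_1\|$ is even and subadditive. Hence each $\tau\in G$ has a constant $c_\tau$, independent of the gains, with
\begin{equation}
\|S_{m\tau}\at_1-\at_1\|\le c_\tau|m|\,\nu\qquad(m\in\mathbb Z).\label{eq:period}
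\end{equation}
For a round trip, $c_\tau\le c$ independently of the delays.

In words, an error that survives must be nearly periodic with period $\tau$. This periodicity already appears in \cite{WS}, where it is combined with $\dot\ah_i\to0$. That step cannot be uniform in the gain. We combine it instead with the torque estimate: a periodic error presents the same vector to the regressors at many different times.

\begin{theorem}[Gain-Independent Convergence with Time-Delayed Updates]\label{thm:delay}
Consider \eqref{eq:s}--\eqref{eq:a} under \eqref{eq:pe}.
\begin{enumerate}
\item[(a)] If $G$ contains a number $\tau$ with $0<\tau<2\sqrt\alpha/\ell$, then $\LT$ is bounded uniformly over all $\gamma_1,\dots,\gamma_n\ge1$. In particular, this holds if two loop delays have an irrational ratio.
\item[(b)] If some link has a round trip $\tau$ with $0<\tau\le\sqrt\alpha/\ell$, then
\[
\LT\le c\min\{\gamma_1,\dots,\gamma_n,\tau^{-2}\},
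\]
with $c$ independent of the delays in $[0,\bar T]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $h_i(\sigma)=\theta_i+m\tau$ be the point of $\theta_i+\tau\mathbb Z$ nearest to $\sigma$, taking the smaller one in a tie. Then $|h_i(\sigma)-\sigma|\le\tau/2$ and $|m|\le c/\tau$. By \eqref{eq:path} and \eqref{eq:period},
\[
\|\at_i-S_{h_i(\sigma)}\at_1\|\le c(1+c_\tau/\tau)\,\nu.
\]
Lemma~\ref{lem:sample} with $\epsilon=\tau/2$ gives a bound independent of the gains. If two loop delays have an irrational ratio, then $G$ is dense and contains a suitable $\tau$. This proves (a). In case (b), $c_\tau\le c$ and $\sqrt\alpha-\ell\epsilon\ge\sqrt\alpha/2$, so the bound is $c\tau^{-2}$. Combine it with \eqref{eq:upper}.
\end{proof}

For robots that start on their trajectories with bounded parameter errors, Theorem~\ref{thm:delay} and \eqref{eq:exp} give
\[
|\at_i(t)|\le Ne^{-\lambda(t-t_0)},\qquad|s_i(t)|\le N\gamma_i^{-1/2}e^{-\lambda(t-t_0)},
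\]
with $N$ and $\lambda>0$ independent of the gains. Tracking can therefore be made as tight as desired while the guaranteed learning rate stays fixed.

\begin{remark}
The guaranteed asymptotic rate is also independent of the initial error. Every solution is admissible for some $R$, so it converges, and it is eventually admissible for $R=1$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:delay} covers a single robot with a self-loop, which writes its estimate to the cloud and reads it back late. Other forms of memory also work. By \eqref{eq:upper}, the stall disappears if one adds a node with zero regressor and unit gain. Such a node is a low-pass filter of the kind used in \cite{YH}. With suitable latency, no added node is needed.
\end{remark}

\subsection{Sharpness}

Both the irrational ratio in (a) and the exponent in (b) are needed. The first claim uses a \emph{rotor}: one link on a horizontal axis, with known unit inertia and two unknown first mass moments. After gravity is absorbed into the parameters, it has $H=1$, $C=0$ and $Y=[\cos q,\ \sin q]$.

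\begin{theorem}[Sharpness of the Delay Conditions]\label{thm:sharp}
Let all robots use the same $P$ and $\gamma$.
\begin{enumerate}
\item[(a)] If no two loop delays have an irrational ratio, there is a team of rotors, each persistently exciting by itself, that stalls for every $P$ and all $K_{ij}$. Thus a graph with delays prevents the stall for every team satisfying \eqref{eq:pe} if and only if two of its loop delays have an irrational ratio.
\item[(b)] Suppose all robots have the same regular regressor $\Yb$, of rank less than $p$ and satisfying \eqref{eq:pe}. Let $K_{ij}=k_{ij}P^{-1}$ with scalars $k_{ij}>0$, and let $T$ be the largest delay. Then, for all large $\gamma$ and all small $T>0$,
\[
c^{-1}\min\{\gamma,T^{-2}\}\le\LT\le c\min\{\gamma,T^{-2}\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The group $G$ is generated by the delays of finitely many directed cycles. These are commensurable, so $G\subset\tau\mathbb Z$ for some $\tau>0$. For each link, $\theta_j+T_{ji}$ and $\theta_i$ are the delays of two walks from $1$ to $i$. Closing both with the same return path shows that $\theta_j+T_{ji}-\theta_i\in\tau\mathbb Z$.

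Put $\omega=2\pi/\tau$ and $q_{i,d}(t)=\omega(t-\theta_i)$. Let $\xi(t)$ be $[-\sin\omega t,\ \cos\omega t]\T$ scaled to unit $P^{-1}$-norm. The curve $\xi_i(t)=\xi(t-\theta_i)$ spans $\ker\Yb_i(t)$ and has constant norm, so it is silent. Periodicity gives $\xi_j(t-T_{ji})=\xi_i(t)$ on every link. Hence \eqref{eq:pd} fails, and the team stalls by Theorem~\ref{thm:dichotomy}. The converse is Theorem~\ref{thm:delay}(a).

(b) Some round trip lies in $[T,2T]$, so the upper bound is Theorem~\ref{thm:delay}(b). For the lower bound, give every robot the same normalized silent motion $\xi$. With $\zeta$ from \eqref{eq:zeta}, set $\eta_i=(1+\sum_jk_{ij}T_{ji})\zeta$. Then
\[
f_i=-\sum_{j\in\mathcal N_i}k_{ij}P^{-1}\big[\xi(t-T_{ji})-\xi(t)+T_{ji}\dot\xi(t)\big],
\]
so $|f|\le cT^2$. Apply Lemma~\ref{lem:slow} with $M$ a small constant multiple of $\min\{\gamma,T^{-2}\}$.
\end{proof}

\section{Extensions via Composite Adaptation}\label{sec:composite}

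Modeling errors $e_i=W_i\at_i$, such as the filtered torque or energy errors of \cite{WS}, can be included by replacing $Y_i\T s_i$ with $Y_i\T s_i+W_i\T e_i$ in \eqref{eq:a} or \eqref{eq:central}. Assume that $W_i$ is bounded on admissible solutions, uniformly in the gains. This holds for those filters with bounded initial states, since the joint velocities are bounded. Assume also that $W_i$ tends uniformly to its value $\bar W_i(t)$ along the desired motion as the initial errors tend to zero.

\begin{theorem}[Learning Time of Composite Adaptive Control]
Under these assumptions, Theorem~\ref{thm:delay} holds for the composite networked law. If the stack of all $\Yb_i$ and $\bar W_i$ has two bounded continuous derivatives and is regular with rank less than $p$, then the composite centralized law stalls.
\end{theorem}

\begin{proof}
Equation \eqref{eq:dV} gains the term $-\sum_i\gamma_i|e_i|^2$. Hence $\|\gamma_iW_i\T e_i\|\le c\nu\sqrt{\gamma_i}$, and \eqref{eq:basic} remains true. The proof of Theorem~\ref{thm:delay} used the update law only through \eqref{eq:basic}.

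For the second claim, a silent motion of the stack satisfies $P^{-1}\dot\xi=-\Yb_R\T\zeta-\bar W_R\T\zeta'$, with $\zeta$, $\dot\zeta$ and $\zeta'$ bounded. Repeat the proof of Lemma~\ref{lem:slow} with $\eta=\zeta$. The term $|x||f|$ is replaced by $-\gamma|\bar W_Rx|^2+|\bar W_Rx||\zeta'|$, which is at most $c/\gamma$. So $M=\delta\gamma$ is again allowed.
\end{proof}

Thus fusing a few filtered errors does not remove the stall while a regular kernel remains. Latency can remove it with or without them.

\section{Worked Example}\label{sec:example}

The rates can be computed for two rotors with $q_d=\omega t$, $K_D=k$, $P=I$, $K_{12}=\kappa I$, and delay $T$ in both directions. Write the linearized system in the frame that rotates with $\Yb$, where it is time invariant, and separate the sum and difference of the two robots. Let $x$ and $y$ be the parameter errors along and across $\Yb\T$. A mode $e^{zt}$ satisfies $(z+k)s=x$, $Ax-By=-\gamma s$ and $Bx+Ay=0$, where
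\[
A=z+\kappa\mp\kappa e^{-zT}\cos\omega T,\qquad B=\omega\pm\kappa e^{-zT}\sin\omega T.
\]
The upper signs belong to the sum. The characteristic equation is
\begin{equation}
(z+k)(A^2+B^2)+\gamma A=0.\label{eq:char}
\end{equation}
For $T=0$, the sum gives $(z+k)(z^2+\omega^2)+\gamma z=0$. It has a root asymptotic to $-k\omega^2/\gamma$, which is the stall.

For $T>0$, write $\rho=-\operatorname{Re}z$, which is nonnegative by \eqref{eq:dV}, and let $\gamma\to\infty$. By Hurwitz's theorem, the finite limits of roots are exactly the zeros of $A$. These satisfy $\kappa-\rho\le\kappa|\cos\omega T|e^{\rho T}$, and a real zero attains equality for one choice of sign. The smallest such rate $\rho_*$ therefore solves
\[
\rho_*+\kappa|\cos\omega T|\,e^{\rho_*T}=\kappa.
\]
For roots with $|z|\to\infty$ and $\rho$ bounded, \eqref{eq:char} gives $(z+k)A+\gamma=O(1)$, and so $\gamma/|z|^2\to1$. Dividing by $z$ and taking real parts gives
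\[
2\rho+\kappa|\cos\omega T|\,e^{\rho T}\ge k+\kappa-o(1).
\]
Whenever $\rho_*\le k$, the decay rate of the linearized errors $(s,\at)$ thus tends to $\rho_*$.

With $k=4$, $\kappa=5$ and $\omega=2$, the delay-free rate is asymptotic to $16/\gamma$. A delay of $0.25$ raises its limit from zero to $\rho_*\approx0.29$. In general $\rho_*\sim\kappa\omega^2T^2/2$ for small $T$, and $\rho_*=0$ exactly when the round trip lasts a whole number of revolutions, in agreement with Theorem~\ref{thm:sharp}. If $\omega T=\pi/2$ and $\kappa>k$, the limiting rate is at least $(k+\kappa)/2$. This can be made as large as desired, whereas no centralized gain gives a rate above $k$.

\section{Conclusion}

This paper has compared centralized and networked adaptation by their learning time at high gain. With a regular, rank-deficient regressor, the centralized law slows in proportion to the gain. Under collective excitation and at fixed consensus gains, a network with a sufficiently short nonzero round trip, or with two incommensurable loop delays, keeps an exponential rate that does not depend on the gain. For regular regressors, Persistent Disagreement separates the two behaviors exactly. The analysis assumes exact rigid-body models, noise-free measurements and constant delays. Noise and unmodeled dynamics will limit the usable gain in practice, and their effect, along with that of time-varying delays, remains to be studied.

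\end{document}
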